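# Average-Case Complexity of Random Coordinate Minimization with Transverse Steps on Parrilo–Sturmfels Polynomials

Claude

*Autonomous unpublished manuscript*

***Abstract*— Calafiore and Possieri proved that random coordinate minimization with occasional transverse steps converges in probability to the global minimizers of a radially unbounded polynomial. They also reported small average iteration counts on a family of random polynomials. This paper analyzes the method on that family, for $n\geqslant2$ variables and degree $2d\geqslant4$, starting from the origin. For real uniform coefficients and fixed $n,d$, the mean optimality gap after $k$ iterations has exact order $k^{-4/(n-1)}$. The time needed to approach the global minimizer has a tail of exact order $k^{-2/(n-1)}$, so its mean is infinite for $n\geqslant3$. Neither exponent can be improved by other independent random directions that do not depend on the objective and have uniformly nondegenerate second moments. For the integer coefficients used in the original tests, the mean time is doubly exponential in $n$ for each fixed $d$, and it exceeds $10^{699}$ for sextics in five variables. The lower bounds come from rare instances with two nearly tied minima and do not concern the median.**

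## I. Problem statement and introduction

### A. Notation

The symbols $\mathbb B$, $\mathbb S$ and $\mathbf e_i$ stand for the closed Euclidean unit ball, the unit sphere and the standard unit vectors of $\mathbb R^n$. The distance from $\mathbf x$ to a set $\mathcal A$ is $\|\mathbf x\|_{\mathcal A}$. Throughout, $n\geqslant2$, $d\geqslant2$, $\varepsilon\in(0,\frac14]$, and
$$\beta\doteq\frac{n-1}2,\qquad N\doteq\binom{n+2d-1}{n},\qquad R\doteq100N.$$
In Sections II and III, $c$ and $C$ are positive constants that may change from line to line. They depend only on $n,d,\varepsilon$, and on $\Omega$ and $\gamma$ where these appear.

### B. Problem statement

Consider the minimization of
$$f(\mathbf x)=\sum_{i=1}^n x_i^{2d}+\sum_{|\boldsymbol\alpha|\leqslant2d-1}c_{\boldsymbol\alpha}\mathbf x^{\boldsymbol\alpha}\tag{1}$$
over a set $\Omega$, where $\Omega=\mathbb R^n$ unless stated otherwise. The $N$ coefficients are independent. They are uniform on the interval $[-100,100]$ in the *real ensemble*, and uniform on its integers in the *integer ensemble*. The latter is the test family of [1, Sec. V], which follows Parrilo and Sturmfels [2].

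The method of [1], developed further in [3], [4], is
$$\mathbf x^{k+1}\in\arg\min\{f(\mathbf x):\mathbf x\in\Omega\cap(\mathbf x^k+\mathbb R\mathbf s^k)\}.\tag{2}$$
The directions are independent. With probability $p\in[0,1)$, $\mathbf s^k$ is uniform on $\{\mathbf e_1,\dots,\mathbf e_n\}$, and otherwise it is uniform on $\mathbb S$. Ties are resolved by any measurable rule. As in the tests of [1], $\mathbf x^0=\mathbf 0$.

Let $f^\star$ be the optimal value and $\mathcal A$ the set of minimizers, and put
$$\delta_k\doteq f(\mathbf x^k)-f^\star,\qquad T\doteq\inf\{k:\|\mathbf x^k\|_{\mathcal A}<\varepsilon\}.$$
Unless $f$ is fixed, $\mathbb P$ and $\mathbb E$ refer to both the coefficients and the directions. Theorem 1 of [1] implies that $T$ is almost surely finite, and the experiments there suggest that it is small on average. The aim here is to determine which average-case guarantee actually holds.

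Convergence proofs for global random search rest on the probability of hitting a sublevel set [5]. For random lines and subspaces, that probability is estimated in [6]. For smooth radially unbounded objectives, this approach gives a mean gap $O(k^{-2/(n-1)})$. Linear rates are known for strongly convex objectives [7] and, for a related subspace walk, when a certain gap parameter is positive [8]. To my knowledge, no average-case rate or lower bound has been published for (2).

The effect studied below resembles that of small eigenvalue gaps, which make the average running time of the power method infinite [9], [10]. Lemma 1 adapts the isolation idea of [11], [12] to continuous variables. The contraction estimate in Lemma 2 is the one of [7]. Chains of repeated powers are a standard source of doubly exponentially small minima, see [13]. The chain in Section IV has to respect the leading form and coefficient range of (1), and it has to trap the method.

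Section II proves upper bounds for the real ensemble, and Section III proves matching lower bounds. Section IV treats the integer ensemble. Section V compares the results with the tests of [1].

## II. Upper bounds on the average convergence rate

Two elementary facts are used repeatedly. First, if $M=\|\mathbf x\|_\infty>R$, then $f(\mathbf x)-f(\mathbf 0)\geqslant M^{2d}-100(N-1)M^{2d-1}>1$. Hence
$$\{f\leqslant f(\mathbf 0)+1\}\subset\mathcal K\doteq[-R,R]^n.\tag{3}$$
Second, if $\mathbf s$ is uniform on $\mathbb S$ and $\theta=r/\|\mathbf v\|\in(0,1]$, then
$$\tfrac1n\theta^{n-1}\leqslant\mathbb P(\mathbb R\mathbf s\text{ meets }\mathbf v+r\mathbb B)\leqslant\theta^{n-1}.\tag{4}$$
Indeed, the squared sine of the angle between $\mathbf s$ and $\mathbf v$ has the $\mathrm{Beta}(\beta,\frac12)$ law. The probability divided by $\theta^{n-1}$ therefore increases with $\theta$, from $1/(\beta B(\beta,\frac12))\geqslant1/n$ to $1$.

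In this section, $\Omega$ is either $\mathbb R^n$ or a compact convex set that has nonempty interior and contains $\mathbf 0$. Put $\Omega_0=\mathcal K$ in the first case and $\Omega_0=\Omega$ in the second. Given $\mathbf x^\star\in\mathcal A$, let $\kappa$ be the largest number in $[0,1]$ such that
$$f(\mathbf x)-f^\star\geqslant\kappa\|\mathbf x-\mathbf x^\star\|^2\quad\text{for all }\mathbf x\in\Omega_0 .$$

**Lemma 1.** *In the real ensemble, $\mathbb P(\kappa<u)\leqslant Cu$ for all $u>0$.*

*Proof.* Fix all coefficients except that of $x_i$, and write this one as $-y$. The function $\varphi(y)=-\min_{\Omega_0}f$ is convex on $\mathbb R$, and its right derivative $\varphi'$ has total increase $V\leqslant C$. By the weak-type maximal inequality for monotone functions [14], the set of $y$ such that $|\varphi'(y+h)-\varphi'(y)|>M|h|$ for some $h$ has measure at most $2V/M$.

For $y\in[-100,100]$ outside this set, all $\mathbf x\in\Omega_0$ and all $h\in\mathbb R$,
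$$-f(\mathbf x)+hx_i\leqslant\varphi(y+h)\leqslant-f^\star+h\varphi'(y)+\tfrac12Mh^2 .$$
Optimizing over $h$ gives $f(\mathbf x)-f^\star\geqslant(x_i-\varphi'(y))^2/(2M)$. In particular, $x_i^\star=\varphi'(y)$. With probability at least $1-C/M$ this holds for every $i$, and then $\kappa\geqslant\min\{1,1/(2nM)\}$. □

**Theorem 1.** *Consider the real ensemble, and let $t=(1-p)k$. If $\Omega=\mathbb R^n$, then*
$$\mathbb P(T>k)\leqslant C(1+t)^{-\frac2{n-1}},\qquad\mathbb E\,\delta_k\leqslant C(1+t)^{-\frac4{n-1}}.$$
*If $\Omega$ is compact as above, then $\mathbb P(T>k)\leqslant C(1+t)^{-\frac1{n-1}}$.*

*Proof.* For $\nu\in\{\beta,2\beta\}$ and $\lambda>0$, Lemma 1 gives
$$\mathbb E\,e^{-\lambda\kappa^\nu}=\int_0^\infty e^{-y}\,\mathbb P(\lambda\kappa^\nu<y)\,\mathrm dy\leqslant C(1+\lambda)^{-1/\nu}.\tag{5}$$

Let $\Omega=\mathbb R^n$. By (3), the iterates stay in $\mathcal K$ and $\delta_0\leqslant C$. The Hessians of all polynomials (1) are uniformly bounded on $\mathcal K+\mathbb B$. Thus, for $0<u\leqslant\delta_0$, the set $\{f\leqslant f^\star+u\}$ contains $\mathbf x^\star+c\sqrt u\,\mathbb B$. By (4),
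$$\mathbb P(\delta_k>u\mid f)\leqslant e^{-ctu^\beta}.\tag{6}$$
The event $T>k$ implies $\delta_k\geqslant\kappa\varepsilon^2$. Taking $u=\kappa\varepsilon^2/2$ and applying (5) proves the first bound.

Integrating (6) over $u$ gives $\mathbb E[\delta_k\mid f]\leqslant C(1+t)^{-1/\beta}$. Moreover, $\|\mathbf x^j-\mathbf x^\star\|\leqslant\sqrt{\delta_j/\kappa}$, while $f\leqslant f^\star+\delta_j/2$ on $\mathbf x^\star+c\sqrt{\delta_j}\,\mathbb B$. By (4), each step halves the gap with probability at least $c(1-p)\kappa^\beta$, so
$$\mathbb E[\delta_{j+1}\mid f,\mathbf x^j]\leqslant\bigl(1-c(1-p)\kappa^\beta\bigr)\delta_j.\tag{7}$$
Apply the integrated bound to the first half of the iterations and (7) to the second half. This gives
$$\mathbb E[\delta_k\mid f]\leqslant C(1+t)^{-1/\beta}e^{-ct\kappa^\beta},$$
and (5) proves the second bound.

If $\Omega$ is compact, the polynomials (1) are uniformly Lipschitz on it. For $u\leqslant1$, one then has $f\leqslant f^\star+u$ on $\mathbf x^\star+cu(\Omega-\mathbf x^\star)\subset\Omega$. This set contains a ball of radius proportional to $u$. Hence (6) holds with $2\beta$ in place of $\beta$, and (5) proves the last bound. □

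*Remark 1.* By (7), almost every individual unconstrained instance is solved at a geometric rate. The power laws arise from averaging over the instances.

## III. Matching lower bounds

In this section the directions in (2) may have arbitrary laws on $\mathbb S$, which may change with the iteration. It is assumed only that
$$\mathbf s^0,\mathbf s^1,\dots\text{ and }f\text{ are independent},\qquad\mathbb E[\mathbf s^j(\mathbf s^j)^\top]\succeq\gamma I\ \text{ for all }j,\tag{8}$$
for some $\gamma>0$. The method of [1] satisfies (8) with $\gamma=1/n$, even if $p$ follows a deterministic schedule. Let $\pi_j(\mathbf v,r)$ be the probability that $\mathbb R\mathbf s^j$ meets $\mathbf v+r\mathbb B$.

The next lemma bounds the probability of leaving the higher of two wells.

**Lemma 2.** *Fix $f$ and any initial point $\mathbf x^0$, and assume (8). Let $\mathcal U_a,\mathcal U_b$ be disjoint compact convex sets on which $\mu I\preceq\nabla^2f\preceq LI$, with $\mu>0$. Suppose that they contain critical points $\mathbf a$ and $\mathbf b$, respectively, that $\mathbf x^0\in\mathcal U_a$, and that*
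$$\{f\leqslant f(\mathbf x^0)\}\subset\mathcal U_a\cup\mathcal U_b,\qquad f(\mathbf x^0)-f(\mathbf a)\leqslant h,\qquad0\leqslant f(\mathbf a)-f(\mathbf b)\leqslant\tau .$$
*Put $q=1-\gamma\mu/L$ and $r_j=4\sqrt{\max\{4hq^j,\tau\}/\mu}$. Then*
$$\mathbb P(\mathbf x^0,\dots,\mathbf x^k\in\mathcal U_a)\geqslant\frac34-\sum_{j<k}\pi_j(\mathbf b-\mathbf a,r_j).$$

*Proof.* Let $\mathbf x^j\in\mathcal U_a$, $h_j=f(\mathbf x^j)-f(\mathbf a)$ and $\mathbf g=\nabla f(\mathbf x^j)$. Move from $\mathbf x^j$ along the descending one of $\pm\mathbf s^j$ for a length $|\mathbf g^\top\mathbf s^j|/L$. While the point is in $\mathcal U_a$, the derivative of $f$ is negative before the end of this segment. The sublevel set assumption therefore keeps the whole segment in $\mathcal U_a$, and
$$f(\mathbf x^{j+1})\leqslant f(\mathbf x^j)-(\mathbf g^\top\mathbf s^j)^2/(2L).$$
Strong convexity gives $\|\mathbf g\|^2\geqslant2\mu h_j$. By (8), the sequence $q^{-j}h_j$, set to zero from the first exit from $\mathcal U_a$ onward, is a nonnegative supermartingale. Hence, with probability at least $\frac34$, one has $h_j\leqslant4hq^j$ at all times before the exit.

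Suppose that $h_j\leqslant4hq^j$ and that step $j$ is an exit. Then $\mathbf x^{j+1}\in\mathcal U_b$, and strong convexity gives
$$\|\mathbf x^j-\mathbf a\|\leqslant\sqrt{2h_j/\mu},\qquad\|\mathbf x^{j+1}-\mathbf b\|\leqslant\sqrt{2(h_j+\tau)/\mu}.$$
So $\mathbf x^{j+1}-\mathbf x^j\in\mathbb R\mathbf s^j$ lies within $r_j$ of $\mathbf b-\mathbf a$. A union bound completes the proof. □

Since $\beta\geqslant\frac12$, the radii satisfy
$$r_j^{n-1}\leqslant(16/\mu)^\beta\bigl(\tau^\beta+(4h)^\beta q^{j/2}\bigr),\qquad\sum_{j\geqslant0}q^{j/2}\leqslant\frac{2L}{\gamma\mu}.\tag{9}$$

**Theorem 2.** *Consider the real ensemble with $\Omega=\mathbb R^n$, and assume (8). Let $t$ be the expected number of indices $j<k$ for which $\mathbf s^j$ is not parallel to a coordinate axis. Then*
$$\mathbb P(T>k)\geqslant c(1+t)^{-\frac2{n-1}},\qquad\mathbb E\,\delta_k\geqslant c(1+t)^{-\frac4{n-1}}.$$

*Proof.* Let $w=1$ if $d=2$, and $w=1+x_1^{2d-4}$ otherwise. The polynomial
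$$f_0=x_1^2(x_1-1)^2w+\sum_{i\geqslant2}(x_i^{2d}+x_i^2)$$
has the form (1), with coefficients in $(-100,100)$. Its only global minimizers are $\mathbf 0$ and $\mathbf e_1$, and both are nondegenerate.

By (3) and continuity, there are balls $\mathcal U_a,\mathcal U_b$ of radius at most $0.1$ about these points, constants $\mu,L>0$, and a neighborhood $\mathcal F$ of $f_0$ in coefficient space with the following properties. Every $f\in\mathcal F$ satisfies $\mu I\preceq\nabla^2f\preceq LI$ on both balls and $\{f\leqslant f(\mathbf 0)\}\subset\mathcal U_a\cup\mathcal U_b$. It also has critical points $\mathbf a\in\mathcal U_a$ and $\mathbf b\in\mathcal U_b$, which depend smoothly on $f$.

Put $\Delta=f(\mathbf a)-f(\mathbf b)$. The derivative of $(\Delta,\mathbf a,\mathbf b)$ at $f_0$, in the direction of a polynomial $g$, is
$$\bigl(g(\mathbf 0)-g(\mathbf e_1),\ -\nabla^2f_0(\mathbf 0)^{-1}\nabla g(\mathbf 0),\ -\nabla^2f_0(\mathbf e_1)^{-1}\nabla g(\mathbf e_1)\bigr).$$
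The cubics $x_1^2\ell_1+(x_1-1)^2\ell_2$, with $\ell_1,\ell_2$ affine, realize arbitrary values and gradients at the two points. Since $2d-1\geqslant3$, the derivative is onto. Consequently, for some $\eta>0$, the law of $(\Delta,\mathbf a,\mathbf v)$, where $\mathbf v=\mathbf b-\mathbf a$, restricted to $f\in\mathcal F$, dominates $c$ times Lebesgue measure on
$$[-\eta,\eta]\times\eta\mathbb B\times(\mathbf e_1+\eta\mathbb B).$$

Fix a closed ball $\mathcal V\subset\mathbf e_1+\eta\mathbb B$ that meets no coordinate axis. Take $\eta_1,\tau\in(0,\eta]$, and define $r_j$ as in Lemma 2 with $h=L\eta_1^2/2$. If $\eta_1$ and $\tau$ are small, no axis comes within $r_j$ of $\mathcal V$. Any other line is within $r_j$ of at most a fraction $Cr_j^{n-1}$ of $\mathcal V$. By Fubini's theorem and (9),
$$\frac1{\operatorname{vol}\mathcal V}\int_{\mathcal V}\sum_{j<k}\pi_j(\mathbf v,r_j)\,\mathrm d\mathbf v\leqslant C\bigl(\eta_1^{n-1}+t\tau^\beta\bigr).$$
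Choose a small constant $\eta_1$ and $\tau=c(1+t)^{-1/\beta}$ so that the right-hand side is at most $\frac18$. The integrand is then at most $\frac14$ on a subset $\mathcal V'$ having at least half the volume of $\mathcal V$.

The event that $f\in\mathcal F$, $\tau/2\leqslant\Delta\leqslant\tau$, $\|\mathbf a\|\leqslant\eta_1$ and $\mathbf v\in\mathcal V'$ has probability at least $c\tau$. For such $f$, one has $\mathcal A=\{\mathbf b\}$, and Lemma 2 keeps the iterates in $\mathcal U_a$ up to time $k$ with probability at least $\frac12$. In that case $T>k$ and $\delta_k\geqslant\tau/2$. □

**Corollary 1.** *For the method of [1] on the real ensemble, with $\Omega=\mathbb R^n$ and any $p\in[0,1)$, $\mathbb ET$ is finite if and only if $n=2$. Moreover, let $K$ be any random index such that $\mathbb P(\|\mathbf x^K\|_{\mathcal A}\geqslant\varepsilon)\leqslant\sigma$. For sufficiently small $\sigma>0$,*
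$$\mathbb EK\geqslant\frac c{1-p}\begin{cases}\log(1/\sigma),&n=3,\\ \sigma^{-(n-3)/2},&n\geqslant4.\end{cases}$$

*Proof.* For the first claim, sum the tail bounds of Theorems 1 and 2 over $k$. For the second, note that $\mathbb P(K>k)\geqslant\mathbb P(T>k)-\sigma$. Apply Theorem 2 and sum over those $k$ for which its bound exceeds $2\sigma$. □

The exponent for compact sets in Theorem 1 is also sharp.

*Example 1.* Let $\Omega=[0,1]^n$, $\mathbf b=\mathbf e_1+\mathbf e_2$, and
$$f_1=\sum_{i=1}^nx_i(1-x_i)(2-x_i^{2d-2})+(x_1-x_2)^2+\sum_{i\geqslant3}x_i .$$
This polynomial has the form (1). It is nonnegative on $\Omega$ and vanishes there only at $\mathbf 0$ and $\mathbf b$. At both vertices, its derivative along every edge is at least $1$.

Hence, if $f$ is close to $f_1$ and $0<f(\mathbf 0)-f(\mathbf b)\leqslant\tau$, then $\mathcal A=\{\mathbf b\}$ and $\Omega\cap\{f\leqslant f(\mathbf 0)\}\subset\{\mathbf 0\}\cup(\mathbf b+C\tau\mathbb B)$. For small $\tau$, these instances have probability at least $c\tau$ in the real ensemble, because $f(\mathbf 0)-f(\mathbf b)$ is a nonconstant affine function of the coefficients.

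The coordinate axes miss $\mathbf b+C\tau\mathbb B$. By (4), each step of the method of [1] leaves $\mathbf 0$ with probability at most $C(1-p)\tau^{n-1}$. With $t=(1-p)k$ and $\tau=c(1+t)^{-1/(n-1)}$, it follows that $\mathbb P(T>k)\geqslant c(1+t)^{-1/(n-1)}$. On this box, $\mathbb ET$ is infinite even for $n=2$.

## IV. Integer coefficients

The integer ensemble is finite, so its ties cannot be arbitrarily close without being exact. They can, however, be doubly exponentially close. Put
$$m\doteq2d-2,\qquad G\doteq m+m^2+\dots+m^{n-1}.$$

**Theorem 3.** *Consider the method of [1] on the integer ensemble, with $\Omega=\mathbb R^n$. For all $n\geqslant4$, $d\geqslant2$ and $p\in[0,1)$,*
$$\mathbb ET\geqslant201^{-N}\,10^{(n-1)(G-6d-2)}.\tag{10}$$
*For fixed $d,p,\varepsilon$, there is a constant $C$ such that, for all large $n$,*
$$(2d-2)^n\leqslant\log\mathbb ET\leqslant C\,(2d-1)^{2n}\,n\log n.\tag{11}$$

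*Proof.* Let $W(y)=y^4-y^2$ if $d=2$, and $W(y)=y^{2d}+y^4-y^2$ otherwise. The polynomial
$$f=W(x_1)+\sum_{i=2}^n(x_i^{2d}+100x_i^2)-x_1x_2-\sum_{i=2}^{n-1}x_i^mx_{i+1}+x_1x_n^m\tag{12}$$
is drawn with probability $201^{-N}$. Steps 1–4 prove (10) by bounding its expected hitting time.

*Step 1: two wells.* Write $y=|x_1|$ and $\mathbf z=(x_2,\dots,x_n)$. For real $u,v$,
$$u^m|v|\leqslant\frac{m|u|^{m+1}+|v|^{m+1}}{m+1},\qquad|u|^{m+1}\leqslant u^{2d}+u^2 .$$
Together with $y|x_2|\leqslant x_2^2+y^2/4$, these inequalities give
$$f\geqslant W(y)-\frac{y^{m+1}}{m+1}-\frac{y^2}4+98\|\mathbf z\|^2\geqslant98\|\mathbf z\|^2-1 .$$
Thus $f\leqslant0$ forces $\|\mathbf z\|<1$. Then $f\geqslant y^4-y^2-2y$, which forces $y<2$. In this range,
$$f\geqslant y^4-y^2+98\|\mathbf z\|^2-y\|\mathbf z\|\geqslant y^4-\tfrac{393}{392}y^2 .$$
It follows that $f\leqslant-0.18$ implies $0.483\leqslant y\leqslant0.878$ and $\|\mathbf z\|\leqslant0.033$. So this sublevel set lies inside $\mathcal U_a\cup\mathcal U_b$, with a margin of $0.002$, where
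$$\mathcal U_a=\{0.48\leqslant x_1\leqslant0.88,\ \|\mathbf z\|\leqslant0.04\},\qquad\mathcal U_b=-\mathcal U_a .$$

On these sets, the $(1,1)$ entry of $\nabla^2f$ lies in $[0.76,50]$, and the other diagonal entries lie in $[198,202]$. The $(1,2)$ entry is $-1$. The remaining nonzero entries above the diagonal are in positions $(i,i+1)$ and $(1,n)$, and have modulus at most $0.08$. Hence
$$\tfrac12I\preceq\nabla^2f\preceq250I.$$
Since $f(\pm\mathbf e_1/\sqrt3)\leqslant-5/27<-0.185$, the minimizers $\mathbf a$ of $f$ on $\mathcal U_a$ and $\mathbf b$ of $f$ on $\mathcal U_b$ are interior critical points.

*Step 2: the gap.* At either critical point, the equations $\partial f/\partial x_i=0$ for $i\geqslant2$ can be written as
$$\rho_2x_2=x_1,\qquad\rho_ix_i=x_{i-1}^m\quad(i\geqslant3).$$
Here $\rho_i=200+2d\,x_i^m-m\,x_i^{m-2}x_{i+1}\in[198,202]$, with the convention $x_{n+1}=-x_1$. Therefore $x_2$ has the sign of $x_1$, and
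$$\tfrac1{500}\leqslant|x_2|\leqslant\tfrac1{100},\qquad0<x_i\leqslant\tfrac1{100}x_{i-1}^m\quad(i\geqslant3).$$
In particular, $x_3\geqslant10^{-3m-3}$ and $0<x_n^m\leqslant10^{-2G}$.

Changing the signs of $x_1$ and $x_2$ exchanges the wells and alters only the last term of (12). Applied to $\mathbf a$, this change lowers $f$. Applied to $\mathbf b$, it raises $f$ by $2|b_1|b_n^m$. Hence $\mathcal A=\{\mathbf b\}$ and
$$0<\Delta\doteq f(\mathbf a)-f(\mathbf b)\leqslant1.76\,b_n^m\leqslant1.76\cdot10^{-2G}.\tag{13}$$

*Step 3: entering the higher well.* Let $r=10^{-6d}$, so that $a_3,b_3\geqslant1000r$. By (4), the first search line meets $\mathbf a+r\mathbb B$ with probability at least $(1-p)r^{n-1}/n$. In that case, $f(\mathbf x^1)\leqslant f(\mathbf a)+125r^2<-0.18$.

Suppose that $\mathbf x^1\in\mathcal U_b$. Since $n\geqslant4$, one has $b_n\leqslant b_3/100$. Strong convexity and (13) then give
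$$\|\mathbf x^1-\mathbf b\|\leqslant23r+2\sqrt\Delta<b_3.$$
So the first and third coordinates of $\mathbf x^1$ have opposite signs. But the line passes through the origin and through a point where both are positive. This contradiction shows that $\mathbf x^1\in\mathcal U_a$.

*Step 4: staying there.* Apply Lemma 2 from $\mathbf x^1$, with $\mu=\frac12$, $L=250$, $\gamma=1/n$, $h=125r^2$ and $\tau=\Delta$. The first two coordinates of $\mathbf b-\mathbf a$ have modulus at least $1/250$, and every $r_j$ is smaller than this. Coordinate directions therefore contribute nothing to $\pi_j$. Since $\|\mathbf b-\mathbf a\|\geqslant0.96$, estimates (4), (9) and (13) give
$$\sum_{j<k}\pi_j(\mathbf b-\mathbf a,r_j)\leqslant(1-p)\,k\,(8\cdot10^{-G})^{n-1}+1000n(135r)^{n-1}.$$
The last term is below $\frac18$. The first is at most $\frac18$ for all
$$k\leqslant k_0\doteq\frac{(10^G/8)^{n-1}}{8(1-p)}.$$
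Given the event of Step 3, it follows that $T\geqslant k_0$ with probability at least $\frac12$. Thus
$$\mathbb E[T\mid f]\geqslant\frac{(10^{G-6d}/8)^{n-1}}{16n}\geqslant10^{(n-1)(G-6d-2)}.$$
This proves (10). For fixed $d$, $N$ is polynomial in $n$, so the lower bound in (11) follows.

*Step 5: separation of critical values.* Now let $f$ be any member of the integer ensemble, and put $D=(2d-1)^n$. For $\mathbf w\in\mathbb C^n$ with $\|\mathbf w\|_\infty\leqslant1$, the equations $\nabla f=\mathbf w$ have pairwise coprime leading terms $2d\,x_i^{2d-1}$. They form a Gröbner basis whose quotient algebra has dimension $D$, as in [2]. There are at most $D$ complex solutions, and comparing the leading terms with the others shows that each has $\|\mathbf x\|_\infty\leqslant R$.

The polynomial $F(\mathbf y)=(2d)^{2d}f(\mathbf y/(2d))$ has integer coefficients. Each $(2d)^{-1}\partial F/\partial y_i$ equals $y_i^{2d-1}$ plus terms of lower degree with integer coefficients. The critical values of $F$ are therefore algebraic integers. They form a set that is closed under conjugation and has at most $D$ elements, each of modulus $n^{O(1)}$.

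A nonzero difference of two such values has at most $D^2$ conjugates, and their product is a nonzero integer. Hence distinct critical values of $f$ differ by at least $e^{-O(D^2\log n)}$.

*Step 6: size of the sublevel sets.* Let $\chi_i(\cdot\,;\mathbf w)$ be the characteristic polynomial of multiplication by $x_i$ in the quotient algebra. It is monic of degree $D$ and polynomial in $\mathbf w$, and its roots are the $i$-th coordinates of the solutions [15, Ch. 2].

Let $\mathbf x\in\mathcal K$ satisfy $\|\nabla f(\mathbf x)\|\leqslant1$. The function $\chi_i(x_i;\cdot)$ is bounded by $(2R)^D$ on the unit polydisc and vanishes at $\nabla f(\mathbf x)$. The Schwarz lemma gives
$$|\chi_i(x_i;\mathbf 0)|\leqslant2(2R)^D\|\nabla f(\mathbf x)\|.\tag{14}$$

Let $L=n^{O(1)}$, $L\geqslant1$, bound the Hessian on $\mathcal K+\mathbb B$. Let $\mathcal C$ be a connected component of $\{f\leqslant f^\star+u\}$, where $u\leqslant1/(2L)$. The descent estimate along the negative gradient gives $\|\nabla f\|^2\leqslant2Lu$ on $\mathcal C$.

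By Chebyshev's theorem, a monic polynomial of degree $D$ has modulus at least $2(\ell/4)^D$ somewhere on any interval of length $\ell$. Applying this and (14) to the coordinate projections of $\mathcal C$ yields
$$\operatorname{diam}\mathcal C\leqslant8R\sqrt n\,(2Lu)^{1/(2D)}.$$
Take $u=e^{-CD^2\log n}$ with $C$ large. The diameter is then below $\varepsilon$. Moreover, $\mathcal C$ contains a local minimizer of $f$, which is global by Step 5. Thus every point of $\{f\leqslant f^\star+u\}$ is within distance less than $\varepsilon$ of $\mathcal A$.

This sublevel set contains a ball of radius $\sqrt{2u/L}$ centered in $\mathcal K$. By (4), each step enters it with probability at least $(1-p)e^{-O(nD^2\log n)}$. This proves the upper bound in (11), in fact for every instance. □

*Remark 2.* The bounds in (11) establish doubly exponential growth. They leave its exact base undetermined, between $2d-2$ and $(2d-1)^2$.

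## V. Consequences for the numerical tests

Table I evaluates (10) at three of the sizes tested in [1]. The bounds hold for every $p\in[0,1)$ and every $\varepsilon\leqslant\frac14$.

TABLE I: Iteration counts on the integer ensemble with $n=5$.

| $2d$ | $N$ | $G$ | Average reported in [1, Table II] | Lower bound on $\mathbb ET$ |
|---|---|---|---|---|
| 6 | 252 | 340 | 161 | $10^{699}$ |
| 8 | 792 | 1554 | 201 | $10^{4287}$ |
| 10 | 2002 | 4680 | 235 | $10^{13980}$ |

The last two columns measure different quantities. The reported figures average, over 100 instances, the time at which a step-length test stops the method. Such a test can also stop in a nonoptimal well, and a sample of this size is extremely unlikely to contain an instance like (12).

The results above do not exclude good performance on typical instances. They show that the reported figures cannot be turned into a comparable bound on the expected time to approach the global minimizer. For real coefficients and $n\geqslant3$, Corollary 1 shows that the mean iteration count of every stopping rule diverges as its failure probability tends to zero. By Theorem 2, no other choice of directions satisfying (8) improves the exponents.
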